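# Tight Bounds for Learning Coalition-Based Interactions Across a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of adaptive queries needed to learn all the local functions of a networked dynamical system in which each node responds to disjoint coalitions of its neighbors. For a network $G$ of maximum degree $\Delta$, Adiga et al. (2020) proved an upper bound of $O(\chi\Delta\log\Delta)$, where $\chi$ is the chromatic number of $G^2$. Their lower bound was $\Omega(\Delta\log\Delta)$. We close this gap: over networks of degeneracy at most $d$, where $d\ge2$, the worst-case number of queries is
$$\Theta\big(\chi\,\Delta\log(4d\Delta/\chi)\big).$$
In terms of the degree alone, the answer is $\Theta(\Delta^3)$. The algorithm is deterministic, and the lower bound also holds for randomized algorithms. For every planar network, and more generally every network excluding a fixed minor, we improve the earlier upper bound by a factor of order $\Delta$, to the optimal $\Theta(\Delta\log\Delta)$. For one function with $q$ inputs, we show that the optimal number of queries is $q\log q-q\log\log q+O(q)$.

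## 1 Introduction

**Motivation.** An agent in a social network may react to groups of its contacts rather than to individuals (Ugander et al. 2012). Adiga et al. (2020) model this by partitioning each node's closed neighborhood into coalitions. The node moves to state 1 exactly when all members of some coalition are in state 1. A learner who knows the network tries to recover all the partitions. In each experiment, it sets the states of all nodes and observes one step of the dynamics.

One experiment returns a bit from every node, so many partitions can be investigated at once. However, two nodes may need a common neighbor to be in different states. Coloring the square of the network avoids this difficulty, since nodes of one color share no inputs. This gives the bound $O(\chi(G^2)\Delta\log\Delta)$ in Theorem 3 of Adiga et al. (2020), which can be as large as $\Delta^3\log\Delta$. The lower bound in that paper concerns one node and is smaller by a factor of up to $\Delta^2$. We determine how much the overlap between neighborhoods actually costs.

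**Summary of results.** All logarithms are to base 2, except $\ln$.

1. *Optimal bound for the whole network (main result).* Let $2\le d\le\Delta<\chi\le2d\Delta$. Consider networks with degeneracy at most $d$, maximum degree at most $\Delta$ and $\chi(G^2)\le\chi$. In the worst case, $\Theta(\chi\Delta\log(4d\Delta/\chi))$ queries are necessary and sufficient (Theorems 2 and 3).
2. *Random networks.* The same expression is tight for almost all sufficiently dense random graphs (Theorem 4).
3. *Planar and minor-free networks.* Every network with bounded star chromatic number has query complexity $\Theta(\Delta\log\Delta)$ (Theorem 5).
4. *One local function.* We lower the bound $q(1+\lceil\log q\rceil)$ in Theorem 2 of Adiga et al. (2020) to $q(\log q-\log\log q+4)$. This is within $6q$ of optimal (Theorem 1).

| Networks | Upper bound from Adiga et al. (2020) | This paper |
|---|---|---|
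| Maximum degree $\le\Delta$, worst case | $O(\Delta^3\log\Delta)$ | $\Theta(\Delta^3)$ |
| Also degeneracy $\le d$, where $d\ge2$, worst case | $O(d\Delta^2\log\Delta)$ | $\Theta(d\Delta^2)$ |
| Each planar network | $O(\Delta^2\log\Delta)$ | $\Theta(\Delta\log\Delta)$ |
| $G(n,p)$ with $np^2\ge\ln^2n$ | $O(n^2p\log n)$ | $\Theta(n^2p\log(np^2))$ |

The gain in the general upper bound is at most logarithmic, and Theorem 2 shows that no larger gain is possible in these parameters. We have not optimized the constants in the network bounds.

**Related work.** Active queries for networked dynamical systems were studied by Adiga et al. (2018, 2022), who used vertex colorings to learn symmetric and threshold functions. Rosenkrantz et al. (2022) also learn the topology. The closest work is Adiga et al. (2020), whose network bound is the best we know of for coalition-based functions.

Learning one such function amounts to learning a hidden hypermatching that covers all vertices. Balkanski, Hanguir, and Wang (2022) learn hypermatchings on $q$ vertices with $O(q\log^5q)$ queries in $O(\log^3q)$ rounds. Their setting has one target, so conflicts between targets do not arise.

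We use several known ideas. Shrinking a positive example to a minimal one goes back to Valiant (1984) and Angluin (1988). Doing so by breadth-first halving is close to delta debugging (Zeller and Hildebrandt 2002) and to the edge-finding routine of Balkanski et al. Hiding large terms behind small ones appears in lower bounds of Angluin (1988) and Balkanski et al. Section 3 uses binary splitting from group testing (Hwang 1972). Our contributions to the main result are a weighted analysis of the halving search, a way to pack and schedule its queries across nodes, and a construction in which one experiment reveals at most one bit about the entire network.

## 2 Definitions and Problem Formulations

**Model.** Let $G=(V,E)$ be a simple undirected graph, and let $N[v]$ be the closed neighborhood of $v$. We identify a Boolean assignment with the set of variables that it sets to 1. Write $[k]=\{1,\dots,k\}$.

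**Definition 1.** A **partitioned monotone DNF** (PM-DNF) function $f$ on a set $X$ is given by a partition of $X$ into nonempty **blocks**. For $S\subseteq X$, we have $f(S)=1$ iff $S$ contains a block.

The blocks are the minimal sets on which $f$ is 1, so different partitions give different functions. A **system** on $G$ assigns to each node $v$ a PM-DNF function $f_v$ on $N[v]$.

**Active query model.** A **membership query** to $f$ is a set $S$, and its answer is $f(S)$. A **successor query** is a configuration $C\subseteq V$, and its answer is $(f_v(C\cap N[v]))_{v\in V}$. Queries may depend on earlier answers, and $G$ is known.

Let $Q(G)$ be the least $t$ such that a deterministic algorithm identifies every system on $G$ with at most $t$ successor queries. Define $R(G)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every system. Thus $R(G)\le Q(G)$.

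We use the following standard **counting bound**. Suppose that each query has at most two possible answers on a family of $K$ targets. With its random choices fixed, a $t$-query algorithm is correct on at most $2^t$ of them. Success probability $2/3$ therefore requires $t\ge\log K-1$.

**Graph parameters.** The square $G^2$ joins nodes at distance at most 2 in $G$. The **degeneracy** of $G$ is at most $d$ if the nodes can be ordered so that each has at most $d$ earlier neighbors. We fix such an order, call these neighbors the **parents** of $v$, and denote their set by $P(v)$.

An earlier node within distance 2 of $v$ is a parent of $v$, a neighbor of a parent, or another parent of a later neighbor of $v$. There are at most $d\Delta+(d-1)\Delta$ such nodes. Hence greedy coloring of $G^2$ uses at most $2d\Delta$ colors. On the other hand, a node of degree $\Delta$ forces $\Delta+1$ colors. The relevant parameter range is thus
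$$1\le d\le\Delta<\chi\le2d\Delta. \tag{1}$$
Let $\mathcal G(d,\Delta,\chi)$ be the class of graphs with degeneracy at most $d$, maximum degree at most $\Delta$ and $\chi(G^2)\le\chi$.

**Requests and conflicts.** A **request** at $v$ is a membership query $S_v\subseteq N[v]$ to $f_v$. A configuration $C$ **serves** it if $C\cap N[v]=S_v$. Requests at $u$ and $v$ **conflict** if some $y\in N[u]\cap N[v]$ lies in exactly one of $S_u,S_v$. We call $y$ a **witness**. Pairwise nonconflicting requests are all served by their union.

**Example 1.** On the path $u,y,v$, the requests $S_u=\{u,y\}$ and $S_v=\{y\}$ are both served by $\{u,y\}$, although $u$ and $v$ are adjacent in $G^2$. The requests $S_u=\{u,y\}$ and $S_v=\{v\}$ conflict, with witness $y$.

## 3 Bounds for One Local Function

**Lower bound.** Let $f$ have $q\ge2$ inputs, and put $k=\lceil q/\log q\rceil\le q$. Place the first $k$ inputs in different blocks and distribute the others among these blocks. This gives $k^{q-k}$ functions. By the counting bound, the number of queries is at least
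$$(q-k)\log k-1\ \ge\ q\log\frac q{\log q}-q-\log q-1\ \ge\ q(\log q-\log\log q-2).$$

**Upper bound.** Let $\ell$ be the least positive integer with $(\ell+1)2^\ell\ge q$. Maintain a set $U$ with $f(U)=0$, initially empty. For each input $x$ in turn, query $U\cup\{x\}$. If the answer is 0, add $x$ to $U$.

If the answer is 1, then $U\cup\{x\}$ contains exactly one block $B$, the block of $x$. For $W\subseteq U$, the query $(U\cup\{x\})\setminus W$ therefore tests whether $W$ meets $B$. Divide $U$ into at most $\ell+1$ groups of size at most $2^\ell$, and test each group. Whenever a group meets $B$, locate one member of $B$ in it by at most $\ell$ halving tests, remove that member from the group, and test the group again. This finds $B$ with at most
$$(\ell+1)+(|B|-1)(\ell+1)=|B|(\ell+1)$$
queries. Record $B$, replace $U$ by $U\setminus B$, and continue.

Each block is found when its last input is processed, so the total is at most $q(\ell+2)$. Since $4^\ell\ge(\ell+1)2^\ell\ge q$, we have $\ell\ge(\log q)/2$. Minimality of $\ell$, together with $q\ge2$, gives $\ell2^{\ell-1}<q$. Hence $2^\ell<4q/\log q$, and we obtain the following.

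**Theorem 1.** *A PM-DNF function with $q\ge2$ inputs can be learned deterministically with at most $q(\log q-\log\log q+4)$ membership queries. Every algorithm with success probability at least $2/3$ needs at least $q(\log q-\log\log q-2)$ queries in the worst case.* ■

## 4 Bounds for Inferring All Local Functions

### 4.1 Lower bound

We arrange the coalitions so that any configuration that probes one node makes all other nodes uninformative.

**Definition 2.** A **$k$-guarded set** is a set $T\subseteq V$ together with, for each $v\in T$, pairwise disjoint subsets $Z_v,F_v,A_{v,1},\dots,A_{v,k}$ of $N[v]$, such that:

(i) every $A_{v,j}$ is nonempty;

(ii) for distinct $u,v\in T$, either all of $A_{u,1},\dots,A_{u,k}$ meet $Z_v$, or all of $A_{v,1},\dots,A_{v,k}$ meet $Z_u$.

**Lemma 1.** *If $G$ has a $k$-guarded set $T$, then $R(G)\ge\big(\sum_{v\in T}|F_v|\big)\log k-1$.*

**Proof.** For each $v\in T$, choose a map $\varphi_v:F_v\to[k]$. Give $f_v$ the $k$ blocks $A_{v,j}\cup\varphi_v^{-1}(j)$, and make every other member of $N[v]$ a singleton block. In particular, the members of $Z_v$ are singletons. Fix the functions outside $T$ arbitrarily. By (i), different choices of maps give different systems, so there are $k^{\sum_v|F_v|}$ systems in this family.

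Say that a configuration $C$ *exposes* $v\in T$ if $C\cap Z_v=\emptyset$ and $A_{v,j}\subseteq C$ for some $j$. This condition does not involve the maps. If $v$ is not exposed, its answer does not depend on $\varphi_v$. Indeed, either $C$ contains a singleton from $Z_v$, or $C$ contains none of the $k$ blocks that depend on $\varphi_v$.

By (ii), no configuration exposes two nodes. Each successor query thus has at most two possible answers on the family, and the counting bound applies. ■

**Theorem 2.** *For all integers $d,\Delta,\chi$ satisfying (1) with $d\ge2$, some $G\in\mathcal G(d,\Delta,\chi)$ has*
$$R(G)=\Omega\big(\chi\Delta\log(4d\Delta/\chi)\big).$$
*The implied constant is absolute.*

**Proof.** We may assume that $\Delta$ exceeds a large absolute constant. Otherwise the claimed expression is bounded, and a single edge already needs one query. Put
$$x=\frac{4d\Delta}{\chi},\qquad k=\lceil\sqrt x\,\rceil,\qquad g=\Big\lceil\frac{\chi}{100d}\Big\rceil,\qquad r=\lfloor d/2\rfloor,\qquad b=\lceil\log d\rceil .$$
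Since $2\le x<4\Delta$, we have $2\le k\le\min\{x,\,2\sqrt\Delta+1\}$.

*Construction.* The set $T$ consists of $g$ groups of $r$ nodes each. Within each group, give the nodes distinct $b$-bit labels. Add the following auxiliary nodes, with no edges other than those specified.

1. For each pair of groups $i<i'$ and each $j\in[k]$, add a node adjacent to all members of both groups. Put it in $A_{v,j}$ for every $v$ in group $i$, and in $Z_v$ for every $v$ in group $i'$.
2. For each group, each $j\in[k]$, each position $a\in[b]$ and each bit $\beta$, add a node adjacent to the whole group. For $v$ in the group, put this node in $A_{v,j}$ if bit $a$ of the label of $v$ is $\beta$. Otherwise put it in $Z_v$.
3. For each group, add $\lfloor\Delta/10\rfloor$ nodes adjacent to the whole group. They form $F_v$ for every $v$ in the group.

*The set $T$ is $k$-guarded.* The sets attached to each $v$ are disjoint, and item 2 gives (i). Item 1 gives (ii) for nodes in different groups. For nodes in one group, item 2 gives (ii) at a position where their labels differ.

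*Degree and degeneracy.* All members of a group have the same neighbors. Their number is
$$(g-1)k+2bk+\lfloor\Delta/10\rfloor\ \le\ \frac{\chi}{100d}\,x+2\lceil\log\Delta\rceil(2\sqrt\Delta+1)+\frac\Delta{10}\ \le\ \frac\Delta5,$$
because $\chi x/(100d)=\Delta/25$ and $\Delta$ is large. Each auxiliary node has degree at most $2r\le d$. So the maximum degree is at most $\Delta$, and listing $T$ first shows that the degeneracy is at most $d$.

*Coloring the square.* Give the nodes of $T$ distinct colors. This uses $gr\le\chi/200+d/2\le0.505\chi$ colors. An auxiliary node is adjacent to at most two groups, so at most $2\Delta/5-1$ other auxiliary nodes lie within distance 2 of it. Greedy coloring of the auxiliary nodes needs at most $2\Delta/5<0.4\chi$ further colors. Hence $G\in\mathcal G(d,\Delta,\chi)$.

Finally, $r\ge d/3$ gives $|T|\ge\chi/300$. By Lemma 1,
$$R(G)\ \ge\ \frac{\chi}{300}\Big\lfloor\frac\Delta{10}\Big\rfloor\frac{\log x}2-1 .\qquad■$$

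### 4.2 Upper bound: A query generation algorithm

Requests with few ones are cheap to serve together, because every conflict requires one of the two requests to set a shared input to 1. The algorithm has three components. Step 1 learns each function using mostly requests of small weight. Step 2 packs such requests into few configurations. Step 3 coordinates nodes whose searches advance at different rates.

Fix $G\in\mathcal G(d,\Delta,\chi)$, with parameters satisfying (1).

**Weights.** Put $h=1+\lceil\log(\Delta+1)\rceil$ and $M=2^h$, so that $\Delta+1\le M\le4\Delta$. For each node $v$, assign distinct binary **codewords** to the members of $N[v]$ as follows.

- Parents of $v$ receive words that begin with 0 and have length $1+\lceil\log d\rceil\le h$.
- All other members receive words that begin with 1 and have length $h$.

No codeword is a prefix of another. An input whose codeword has length $t$ has weight $2^{-t}$, and $\mu_v(S)$ denotes the total weight of $S$. Every input has weight at least $1/(4\Delta)$, and every parent has weight at least $1/(4d)$. Therefore
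$$\mu_v(S)\le\tau\quad\Longrightarrow\quad|S|\le4\tau\Delta\ \text{ and }\ |S\cap P(v)|\le4\tau d. \tag{2}$$

**Step 1: Learning one function with few heavy requests.** Fix $v$, and write $f=f_v$ and $\mu=\mu_v$. For a binary string $\sigma$, let $X_\sigma$ be the set of inputs whose codewords begin with $\sigma$. Kraft's inequality gives $\mu(X_\sigma)\le2^{-|\sigma|}$. In particular, $\mu(N[v])\le1$.

The learner at $v$ repeats the following **search** until every input belongs to a recorded block.

> Let $U$ be the set of inputs outside the recorded blocks. Declare only the empty string *live*.
>
> In stage $t=1,\dots,h$, consider each live string of length $t-1$ that is not a codeword. For each of its two one-bit extensions $\sigma$ in turn, request $U\setminus X_\sigma$. If the answer is 1, replace $U$ by $U\setminus X_\sigma$. Otherwise declare $\sigma$ live.
>
> After stage $h$, record $U$.

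The **load** of a request is the value of $\mu(U)$ when the request is made. The weight of a request is at most its load, and loads never increase during a search.

**Lemma 2.** *Each search records a new block of $f$. For every $0<\tau\le1$, the number of requests with load greater than $\tau$, over all searches at $v$, is at most $M(14+4\log(1/\tau))$.*

**Proof.** By induction on the searches, $U$ starts as a nonempty union of blocks. The search preserves $f(U)=1$, so its final set contains a block $B$. Put $s=|B|$.

Every live string $\sigma$ satisfies $X_\sigma\cap B\ne\emptyset$. This is clear for the empty string. For any other string, $X_\sigma\cap B=\emptyset$ would have forced the answer 1.

By induction on $t$, after stage $t$ the codeword of each member of $U$ either has a live prefix of length $t$, or is shorter than $t$ and is itself live. If the codeword $\sigma$ of an input $y$ is live, then $X_\sigma=\{y\}$, so $y\in B$. Taking $t=h$ shows that the recorded set is exactly $B$.

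The sets $X_\sigma$ for strings of one length are disjoint. Hence there are at most $\min\{2^{t-1},s\}$ live strings of length $t-1$. It follows that
$$\text{stage }t\text{ makes at most }\min\{2^t,2s\}\text{ requests, each of load at most }\mu(B)+s2^{1-t}. \tag{3}$$

*Blocks with $\mu(B)\le\tau/2$.* By (3), a load greater than $\tau$ requires $2^t<4s/\tau$. Stages with $2^t\le2s$ make at most $4s$ requests in total. There are at most $2+\log(1/\tau)$ stages with $2s<2^t<4s/\tau$, and each makes at most $2s$ requests. The block sizes sum to at most $M$, so these blocks contribute at most $M(8+2\log(1/\tau))$.

*Blocks with $\mu(B)>\tau/2$.* There are fewer than $2/\tau$ such blocks, and we count all of their requests. By (3), their searches together make at most $\min\{2^{t+1}/\tau,\,2M\}$ requests in stage $t$. Stages with $2^t\le\tau M$ contribute at most $4M$ in total. There are at most $1+\log(1/\tau)$ stages with $\tau M<2^t\le M$. These blocks therefore contribute at most $M(6+2\log(1/\tau))$.

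Adding the two contributions proves the lemma. ■

**Step 2: Packing light requests.** Any collection containing at most one request per node can be served by $\chi$ configurations, one for each color class of $G^2$. Sufficiently light requests need fewer.

**Lemma 3.** *Let $1/(4\Delta)\le\tau\le1$. Suppose that each node $v$ has at most one request $S_v$, and that $\mu_v(S_v)\le\tau$. Then at most $24\,d\Delta\sqrt\tau$ configurations serve all the requests, and they can be found in polynomial time.*

**Proof.** Let $H$ be the graph of conflicts between the requests. It suffices to color $H$ properly. If $H$ has an orientation with all out-degrees at most $D$, then every subgraph of $H$ has a vertex of degree at most $2D$. Greedy coloring in a degeneracy order then uses at most $2D+1$ colors.

Fix a witness $y$ for each edge of $H$, and name the endpoints $u,v$ so that $y\in S_v\setminus S_u$. We compare two orientations.

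In the first, direct the edge from $v$ to $u$. Each $y\in S_v$ is an input of at most $\Delta$ nodes other than $v$. By (2), all out-degrees are at most $4\tau\Delta^2$.

For the second, note that $y\in N[w]\setminus P(w)$ implies $w\in P(y)\cup\{y\}$. There are three cases.

(a) If $y\in P(v)$, direct the edge from $v$ to $u$. By (2), at most $4\tau d\cdot\Delta$ such edges leave any node.

(b) If $y\notin P(v)$ and $y\notin P(u)$, direct the edge from $v$ to $u$. Both endpoints lie in $P(y)\cup\{y\}$, so $v$ and $y$ leave at most $d$ choices for $u$. At most $4\tau\Delta\cdot d$ such edges leave any node.

(c) If $y\notin P(v)$ and $y\in P(u)$, direct the edge from $u$ to $v$. Given $u$, there are at most $d$ choices for $y$ and then at most $d+1$ for $v$. At most $2d^2$ such edges leave any node.

The better of the two orientations has out-degrees at most
$$\min\{4\tau\Delta^2,\ 8\tau d\Delta+2d^2\}\ \le\ 8\tau d\Delta+\sqrt{4\tau\Delta^2\cdot2d^2}\ \le\ 11\,d\Delta\sqrt\tau .$$
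Since $\tau\ge1/(4\Delta)$, we have $1\le2d\Delta\sqrt\tau$. So $24\,d\Delta\sqrt\tau$ colors suffice. ■

**Step 3: Scheduling the requests.** Run the learner of Step 1 at every node. Each unfinished node has one pending request, and it generates the next one as soon as that request is answered. Put
$$\rho=\frac{\chi}{4d\Delta},\qquad L=\log(1/\rho)\ge1,\qquad\tau_0=1,\qquad\tau_i=\rho^2\,16^{-i}\quad(i\ge1).$$
A request has **level** $i$ if its load lies in $(\tau_{i+1},\tau_i]$. Let $I$ be the largest index with $\tau_I\ge1/(4\Delta)$. The set $U$ is never empty, so every request has level at most $I$. Levels never decrease during a search.

A **round of level $i$** serves the requests of level $i$ that are pending when the round begins. A round of level 0 uses at most $\chi$ successor queries. By Lemma 3, a round of level $1\le i\le I$ uses at most
$$24\,d\Delta\sqrt{\tau_i}=6\chi\,4^{-i}.$$

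An **epoch** performs $2^i$ rounds of level $i$, for $i=0,1,\dots,I$ in this order. The algorithm repeats epochs until every learner has finished. One epoch uses at most
$$\chi+\sum_{i\ge1}2^i\cdot6\chi\,4^{-i}=7\chi \tag{4}$$
successor queries.

**Lemma 4.** *Every learner finishes within $M(93+16L)$ epochs.*

**Proof.** Fix a node $v$ and an epoch at whose start $v$ is unfinished. We claim that during this epoch, either a search at $v$ ends, or for some $i$ exactly $2^i$ requests of level $i$ at $v$ are answered.

Suppose that no search at $v$ ends. Then the level of its pending request never decreases during the epoch. Let $i$ be the least index such that this level is at most $i$ just after the rounds of level $i$. Such an index exists, since $I$ qualifies. Just before those rounds the level is at least $i$. This is trivial for $i=0$ and follows from minimality otherwise. So the level equals $i$ throughout all $2^i$ rounds, and each round answers a request at $v$. This proves the claim.

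Let $n_i$ be the total number of requests of level $i$ at $v$. Lemma 2 with $\tau=\tau_{i+1}$ gives
$$n_i\le M\big(14+4(2L+4i+4)\big)=M(30+8L+16i).$$
There are at most $\Delta+1\le M$ searches at $v$. By the claim, the number of epochs that begin with $v$ unfinished is at most
$$M+\sum_{i\ge0}\frac{n_i}{2^i}\ \le\ M+M(92+16L).\qquad■$$

Every learner receives correct answers to its requests, so by Lemma 2 it recovers its function. By (4), Lemma 4 and $M\le4\Delta$, the algorithm uses at most $28\chi\Delta(93+16L)$ successor queries. We have proved the following.

**Theorem 3.** *Let $d,\Delta,\chi$ satisfy (1). Every $G\in\mathcal G(d,\Delta,\chi)$ has*
$$Q(G)=O\big(\chi\Delta\log(4d\Delta/\chi)\big).$$
*Given a proper $\chi$-coloring of $G^2$, a deterministic polynomial-time algorithm attains this bound.* ■

Theorems 2 and 3 match throughout the range (1) when $d\ge2$. The remaining case $d=1$ is that of forests, which Theorem 5 settles. Taking $\chi=2d\Delta$, a value that greedy coloring always achieves, gives the following.

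**Corollary 1.** *For $2\le d\le\Delta$, the worst-case query complexity over networks of degeneracy at most $d$ and maximum degree at most $\Delta$ is $\Theta(d\Delta^2)$. Over all networks of maximum degree at most $\Delta$, it is $\Theta(\Delta^3)$. Both statements hold for deterministic and for randomized algorithms.* ■

## 5 Results for Special Classes of Networks

### 5.1 Random networks

The networks in Theorem 2 were built to be hard. Large guarded sets also occur in typical dense networks.

**Lemma 5.** *Let $G$ have $n\ge2$ nodes and $m$ edges, and suppose that every two nodes have at least $\lambda\ge72\ln n$ common neighbors. Then*
$$R(G)\ge\frac m3\log\Big\lfloor\frac{\lambda}{36\ln n}\Big\rfloor-1 .$$

**Proof.** Put $k=\lfloor\lambda/(36\ln n)\rfloor$, so that $2\le k\le n$. Independently for each node $v$ and each neighbor $y$ of $v$, assign $y$ to one of the sets attached to $v$. Choose $Z_v$ with probability $1/3$, $F_v$ with probability $1/3$, and each $A_{v,j}$ with probability $1/(3k)$.

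For $u\ne v$ and $j\in[k]$,
$$\Pr[A_{u,j}\cap Z_v=\emptyset]\le\big(1-1/(9k)\big)^\lambda\le n^{-4}.$$
Since $\deg(v)\ge\lambda$, the Chernoff bound gives
$$\Pr[\,|F_v|<\deg(v)/6\,]\le e^{-\deg(v)/24}\le n^{-3}.$$
The probability that any of these events occurs is at most $1/n+1/n^2<1$. For some outcome, therefore, $V$ is $k$-guarded and $\sum_v|F_v|\ge m/3$. Apply Lemma 1. ■

**Theorem 4.** *Let $G$ be the Erdős–Rényi random graph $G(n,p)$, where $np^2\ge\ln^2n$. With probability tending to 1, both $Q(G)$ and $R(G)$ are $\Theta(n^2p\log(np^2))$.*

**Proof.** By Chernoff and union bounds, with probability tending to 1 all degrees lie in $[np/2,\,2np]$ and every two nodes have at least $\lambda=np^2/2$ common neighbors. Then $G^2$ is complete. Theorem 3, with $\chi=n$ and with $d=\Delta$ equal to the maximum degree, gives the upper bound. Also $m\ge n^2p/4$ and $\lambda/(36\ln n)\ge\sqrt{np^2}/72$, which tends to infinity. Lemma 5 gives the lower bound. ■

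In particular, the complete graph on $n$ nodes has query complexity $\Theta(n^2\log n)$.

### 5.2 Planar and minor-free networks

A **star coloring** is a proper coloring in which no path on four nodes uses only two colors. Forests have star colorings with 3 colors, given by depth modulo 3. Planar graphs have star colorings with 20 colors (Albertson et al. 2004). For each proper minor-closed class, a constant number of colors suffices (Nešetřil and Ossona de Mendez 2003).

**Lemma 6.** *If $G$ has a star coloring with $c$ colors, then any collection containing at most one request per node can be served by $c\,2^{c-1}$ configurations.*

**Proof.** The *type* of a request $S_v$ consists of the color of $v$ and the set of colors appearing in $S_v\setminus\{v\}$. There are at most $c\,2^{c-1}$ types. We show that requests of one type do not conflict.

Let $S_u$ and $S_v$ have the same type, with $u\ne v$, and let $y\in N[u]\cap N[v]$. The nodes $u$ and $v$ have the same color and so are nonadjacent. Hence $y$ is a common neighbor. Let $j$ be its color. If $u$ had another neighbor $y'$ of color $j$, then $y',u,y,v$ would be a path using two colors. So $y$ is the only neighbor of $u$ with color $j$, and the same holds for $v$. Each of the statements $y\in S_u$ and $y\in S_v$ is therefore equivalent to $j$ appearing in the color set of the common type. ■

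**Theorem 5.** *Let $G$ have maximum degree exactly $\Delta\ge2$ and a star coloring with $c$ colors. Then $Q(G)=O(c\,2^c\Delta\log\Delta)$ and $R(G)=\Omega(\Delta\log\Delta)$. In particular, both are $\Theta(\Delta\log\Delta)$ for every such graph in a fixed proper minor-closed class.*

**Proof.** Run the algorithm of Theorem 1 at all nodes simultaneously. By Lemma 6, advancing every unfinished learner by one request costs at most $c\,2^{c-1}$ successor queries. This proves the upper bound.

For the lower bound, fix all the functions except the one at a node of degree $\Delta$. A successor query can then be simulated by one membership query to that function. Apply Theorem 1 with $q=\Delta+1$. For bounded $\Delta$, it is enough that at least one query is needed. ■

Sparsity alone does not give this conclusion. By Corollary 1, some networks of degeneracy 2 need $\Omega(\Delta^2)$ queries.

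## 6 Future Work

Our main result determines the worst case in each class $\mathcal G(d,\Delta,\chi)$, but individual networks in a class can be much easier. We leave open whether $Q(G)$ can be approximated efficiently for an arbitrary given $G$, and what its order is for random graphs sparser than those in Theorem 4. Another question is whether the same bounds hold when a node changes state only after several of its coalitions are unanimous.

## References

Adiga, A.; Kuhlman, C. J.; Marathe, M. V.; Ravi, S. S.; Rosenkrantz, D. J.; and Stearns, R. E. 2018. Learning the behavior of a dynamical system via a "20 questions" approach. In *Proc. AAAI*, 4630–4637.

Adiga, A.; Kuhlman, C. J.; Marathe, M. V.; Ravi, S. S.; Rosenkrantz, D. J.; Stearns, R. E.; and Vullikanti, A. 2020. Learning coalition-based interactions in networked social systems. Published as: Bounds and complexity results for learning coalition-based interaction functions in networked social systems. *Proc. AAAI* 34(04). doi:10.1609/aaai.v34i04.5710.

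Adiga, A.; Kuhlman, C. J.; Marathe, M. V.; Ravi, S. S.; Rosenkrantz, D. J.; and Stearns, R. E. 2022. Using active queries to infer symmetric node functions of graph dynamical systems. *Journal of Machine Learning Research* 23(251):1–43.

Albertson, M. O.; Chappell, G. G.; Kierstead, H. A.; Kündgen, A.; and Ramamurthi, R. 2004. Coloring with no 2-colored $P_4$'s. *Electronic Journal of Combinatorics* 11:R26.

Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2:319–342.

Balkanski, E.; Hanguir, O.; and Wang, S. 2022. Learning low degree hypergraphs. In *Proc. COLT*. arXiv:2202.09989.

Hwang, F. K. 1972. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association* 67:605–608.

Nešetřil, J., and Ossona de Mendez, P. 2003. Colorings and homomorphisms of minor closed classes. In *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*, 651–664. Springer.

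Rosenkrantz, D. J., et al. 2022. Efficiently learning the topology and behavior of a networked dynamical system via active queries. In *Proc. ICML*.

Ugander, J.; Backstrom, L.; Marlow, C.; and Kleinberg, J. 2012. Structural diversity in social contagion. *Proceedings of the National Academy of Sciences* 109(16):5962–5966.

Valiant, L. G. 1984. A theory of the learnable. *Communications of the ACM* 27(11):1134–1142.

Zeller, A., and Hildebrandt, R. 2002. Simplifying and isolating failure-inducing input. *IEEE Transactions on Software Engineering* 28(2):183–200.
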